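# A Short Proof of Global Convergence for a Nonmonotone Trust Region Algorithm with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof that the model gradients and the true gradients tend to zero in the nonmonotone trust region algorithm with memory of Yu and Wang. We use their assumptions: on a convex set containing the iterates, the objective is bounded below and the local models have uniformly bounded derivatives. We also use a bound on the Hessian of the objective over that set. Their proof uses this bound tacitly, and an example shows that it cannot be omitted. For bounded iterates the proof reduces to two inequalities and shows that the gradients are square summable. The positive definiteness condition in their final theorem turns out to be unnecessary.

**Keywords** Trust region · Memory model · Nonmonotone technique · Global convergence

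**Mathematics Subject Classifications (2020)** 65K05 · 90C30

## 1 Introduction

We are concerned with the problem

$$\min\ f(x),\qquad x\in R^n, \tag{1}$$

where $f:R^n\to R$ has continuous second derivatives.

A trust region method for (1) normally builds its model from information at the current point. Gould et al. [1] proposed, for line search methods, to average this model with earlier ones, and Conn et al. [2] studied the idea for trust region methods. Yu and Wang [3] combined such a memory model with the nonmonotone acceptance test of Toint [4].

Write $g_k$ for the gradient of $f$ at the $k$th iterate and $g_k^M$ for the model gradient. Theorems 1 and 2 of [3] assert that $\liminf\|g_k^M\|=0$ and that $g_k^M\to0$. Theorem 3 of [3] asserts that $g_k\to0$ if the model Hessians are made uniformly positive definite. The proofs expand the memory model over all past iterations, import results on reference iterations and reference values, and run a series of contradiction arguments over infinite index sets.

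Our proof rests on two inequalities for the predicted reductions $P_k$:

$$\sum_k P_k<\infty,\qquad \|g_k^M\|^2\le 2C_kP_k .$$

The numbers $C_k$ are bounded when the iterates are, and then $g_k^M\to0$ follows at once. Under the assumptions of [3], the iterates are bounded whenever the initial matrix $H_0$ is nonsingular. Unbounded iterates need a few more lines, ending in a telescoping sum, together with the bound on $\nabla^2f$ that [3] uses tacitly.

Several ingredients are known. The Cauchy estimate is due to Powell [5], and the summability of the predicted reductions under the nonmonotone test to Toint [4] (see also [2, Chap. 10]). It is standard that a rejected step bounds the gradient by a multiple of the radius [2, Theorem 6.4.2]. We prove all of these in the form needed.

The closest arguments we know are those of Curtis et al. [6] and of Rieussec and Bastin [7, Corollary 3.3], who deduce $g_k\to0$ directly from a decrease proportional to $\|g_k\|^2$. They treat monotone methods without memory, in which the radius is prescribed as a multiple of $\|g_k\|$. We observe that restarting the radius at every iteration, as in [3], has the same effect.

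We have not seen two of our steps elsewhere. One is the telescoping inequality (12), which replaces the classical subsequence argument of Thomas (see [2, Theorem 6.4.6]). The other is the estimate (14), which controls the memory term by the previous iteration and removes the positive definiteness condition.

Section 2 states the algorithm, and Section 3 contains the whole convergence proof. Section 4 gives the example concerning the bound on $\nabla^2 f$, and Section 5 concludes.

## 2 Algorithm

Let $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Given a symmetric matrix $H_k$, the local model is

$$m_k(x)=f_k+\langle g_k,x-x_k\rangle+\tfrac12\langle x-x_k,H_k(x-x_k)\rangle .$$

Fix $\overline\mu\in(0,1)$. For a trial radius $\Delta$, the memory model is

$$m_k^M=(1-\mu)m_k+\mu\, m_{k-1}^M,\qquad \mu=\min\{\overline\mu,\ \|x_k-x_{k-1}\|,\ \Delta\}, \tag{2}$$

with $\mu=0$ and $m_0^M=m_0$ when $k=0$. Put $u=\nabla m_k^M(x_k)$ and $H=\nabla^2m_k^M$. Let $g=u$ if $u\neq0$, and $g=g_k$ otherwise. The trial step $d$ is a solution of

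$$\min\ q(d)=\langle g,d\rangle+\tfrac12\langle d,Hd\rangle\quad\text{s.t.}\quad\|d\|\le\Delta, \tag{3}$$

and its predicted reduction is $P=-q(d)$.

The following facts about (3) are classical; see [5] for (4), and [8] or [6, Section 2.5] for the computation behind (5).

**Lemma 1** *Let $g\ne0$ and $\|H\|\le b$, and let $d$ solve* (3). *Then*

$$P\ge t\|g\|-\tfrac12bt^2\qquad(0\le t\le\Delta), \tag{4}$$

*so that $P>0$. Moreover,*

$$2P\ge\langle d,Hd\rangle,\qquad 2P\ge\|d\|\,\|g+Hd\|. \tag{5}$$

*Proof* Comparing $d$ with $-tg/\|g\|$ gives (4). The first-order condition for (3) is $g+Hd=-\lambda d$ with $\lambda\ge0$, and hence

$$2P=\langle d,Hd\rangle+2\lambda\|d\|^2=-\langle g,d\rangle+\lambda\|d\|^2 .$$

Since $q(d)\le q(-d)$, we have $\langle g,d\rangle\le0$, and (5) follows. □

The acceptance test uses a reference index $l(k)\in\{0,\dots,k\}$ and the predicted reductions $P_i$ of the steps already accepted:

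$$\rho=\max\left\{\frac{f_{l(k)}-f(x_k+d)}{P+\sum_{i=l(k)}^{k-1}P_i},\ \ \frac{f_k-f(x_k+d)}{P}\right\}. \tag{6}$$

In [3], $l(k)$ marks the largest function value in a window of recent iterations. We allow any choice of $l(k)$ at each trial, so the rules for the window can be left out.

**Algorithm 2.1** [3]

- **Step 0:** Take $x_0\in R^n$, a symmetric $H_0$, constants $\overline\mu,\eta\in(0,1)$ and $\Delta_{\min}>0$. Put $k=0$.
- **Step 1:** Stop if $g_k=0$. Otherwise put $\Delta=\Delta_{\min}$.
- **Step 2:** Form the model (2), solve (3) and evaluate (6).
- **Step 3:** If $\rho<\eta$, halve $\Delta$ and return to Step 2.
- **Step 4:** Keep $m_k^M$, and record $\Delta,\mu,u,g,H,d,P$ as $\Delta_k,\mu_k,u_k,g_k^M,H_k^M,d_k,P_k$. Put $x_{k+1}=x_k+d_k$, choose a symmetric $H_{k+1}$, increase $k$ by one and return to Step 1.

Despite its name, $\Delta_{\min}$ is the largest radius tried.

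Theorem 3 of [3] concerns the *modified algorithm*. Here the matrices $H$ in (3) are replaced by symmetric matrices satisfying, for a fixed $\delta>0$,

$$\langle s,Hs\rangle\ge\delta\|s\|^2\qquad(s\in R^n). \tag{7}$$

As the estimates of [3] require, the replacement matrices are understood to be uniformly bounded, and $P$ always refers to the quadratic actually minimized.

## 3 Global Convergence

Everything in this section applies to both Algorithm 2.1 and the modified algorithm. We suppose that the run never stops at Step 1. The assumptions listed in [3] are these.

**A1** All iterates lie in a closed convex set $\Omega$.

**A2** There is $b>0$ such that $\|\nabla m_i(x)\|\le b$ and $\|H_i\|\le b$ for all $i$ and all $x\in\Omega$.

**A3** $f_{\rm low}=\inf_\Omega f>-\infty$.

The analysis in [3] also uses the following bound, through the constant $\gamma_k$ in the proof of its Lemma 4.

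**A4** $L=\sup_{x\in\Omega}\|\nabla^2f(x)\|<\infty$.

By A1 and A2, $\|H_0(x-x_0)\|\le2b$ on $\Omega$. So if $H_0$ is nonsingular, then $\Omega$ is bounded and A4 holds automatically. This covers the choice $H_0=I$ in the experiments of [3]. It also covers every run in which (7) holds without modification.

For the modified algorithm, enlarge $b$ so that it also bounds the replacement matrices. Each memory model is a convex combination of local models, so it obeys the bounds in A2. Since $u-g_k=\mu(\nabla m_{k-1}^M(x_k)-g_k)$, every trial satisfies

$$\|g\|\le b,\qquad\|H\|\le b,\qquad\|g-g_k\|\le2b\mu\le 2b\Delta. \tag{8}$$

We abbreviate $a_k=\|g_k^M\|$ and prove the two basic inequalities.

**Lemma 2** *Assume* **A1** *and* **A2**. *Let $L_k$ be the maximum of $\|\nabla^2f\|$ on the closed ball of radius $\Delta_{\min}$ about $x_k$, and put*

$$c_k=\frac{L_k+5b}{1-\eta},\qquad C_k=2c_k+2b+\frac b{\Delta_{\min}} .$$

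*Then iteration $k$ accepts a step after finitely many trials, and*

$$a_k^2\le2C_kP_k. \tag{9}$$

*Proof* Suppose that the radius $\Delta$ is rejected. Then $f_k-f(x_k+d)<\eta P$, so Taylor's theorem and (8) give

$$(1-\eta)P<f(x_k+d)-f_k-q(d)\le\langle g_k-g,d\rangle+\tfrac12(L_k+b)\Delta^2\le\tfrac12(L_k+5b)\Delta^2 .$$

Thus $P<\frac12c_k\Delta^2$. On the other hand, (4) with $t=\Delta$ and (8) give $P\ge\Delta\|g_k\|-\frac52b\Delta^2$. As $5b\le c_k$, every rejected radius satisfies

$$\|g_k\|<c_k\Delta .$$

Since $g_k\ne0$, the halving ends.

If $\Delta_k=\Delta_{\min}$, then $a_k\le b\le C_k\Delta_k$. Otherwise $2\Delta_k$ was rejected, and $a_k\le\|g_k\|+2b\Delta_k\le C_k\Delta_k$. We may therefore take $t=a_k/C_k$ in (4). Since $b\le C_k$, this gives (9). □

**Lemma 3** *Under* **A1–A3**,

$$\sum_{k=0}^\infty P_k\le\frac{f_0-f_{\rm low}}\eta. \tag{10}$$

*Proof* Put $E_k=f_k+\eta\sum_{i<k}P_i$. The test $\rho\ge\eta$ says exactly that $E_{k+1}\le\max\{E_{l(k)},E_k\}$. By induction $E_k\le E_0=f_0$ for all $k$, and $f_k\ge f_{\rm low}$ gives (10). □

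**Theorem 1** *Assume* **A1–A3**. *If the iterates are bounded, in particular if $H_0$ is nonsingular, then $\sum_k\|g_k^M\|^2<\infty$.*

*Proof* Since $\nabla^2f$ is continuous, the $C_k$ are bounded. Sum (9) and use (10). □

The next result also covers unbounded iterates.

**Theorem 2** *Under* **A1–A3**, $\liminf_{k\to\infty}\|g_k^M\|=0$. *If* **A4** *also holds, then $\lim_{k\to\infty}\|g_k^M\|=0$.*

*Proof* With $t_k=\min\{\Delta_k,a_k/b\}$, inequality (4) gives

$$a_kt_k\le2P_k. \tag{11}$$

If $\liminf a_k>0$, then $\sum t_k<\infty$ by (10), so $t_k=\Delta_k$ for large $k$. Hence $\sum\Delta_k<\infty$ and the iterates are bounded, so that $a_k\to0$ by Theorem 1. This contradiction proves the first claim.

Now assume A4. Both $\mu_k$ and $\mu_{k+1}$ are at most $\Delta_k$, so (8) and the convexity of $\Omega$ give

$$a_k-a_{k+1}\le2b\mu_k+\|g_k-g_{k+1}\|+2b\mu_{k+1}\le(L+4b)\Delta_k .$$

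Also $a_k-a_{k+1}\le a_k\le(L+4b)a_k/b$. Thus $a_k-a_{k+1}\le(L+4b)t_k$, and by (11),

$$a_k^2-a_{k+1}^2\le2a_k(a_k-a_{k+1})\le4(L+4b)P_k. \tag{12}$$

Summing from $k$ onwards and using $\liminf a_j=0$, we obtain

$$a_k^2\le4(L+4b)\sum_{i\ge k}P_i,$$

which tends to zero by (10). □

It remains to pass to the true gradients. For Algorithm 2.1 itself, no definiteness condition is imposed.

**Theorem 3** *Assume* **A1–A3**. *If* **A4** *holds, then $\lim_{k\to\infty}\|g_k\|=0$. If the iterates are bounded, then $\sum_k\|g_k\|^2<\infty$.*

*Proof* For the modified algorithm, (5) and (7) give $\delta\|d_k\|^2\le2P_k$. Since $\mu_{k+1}\le\|d_k\|$, it follows from (8) that

$$\|g_{k+1}\|\le a_{k+1}+2b\sqrt{2P_k/\delta}. \tag{13}$$

For Algorithm 2.1, put $v_{k+1}=\nabla m_k^M(x_{k+1})=u_k+H_k^Md_k$. The vector $u_k$ is either $g_k^M$ or $0$, so (5) gives

$$\mu_{k+1}\|v_{k+1}\|\le\|d_k\|\left(\|g_k^M+H_k^Md_k\|+a_k\right)\le2P_k+\Delta_{\min}a_k .$$

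By (2), $(1-\mu_{k+1})g_{k+1}=u_{k+1}-\mu_{k+1}v_{k+1}$, and therefore

$$(1-\overline\mu)\|g_{k+1}\|\le a_{k+1}+\Delta_{\min}a_k+2P_k. \tag{14}$$

Under A4, the right sides of (13) and (14) tend to zero by Lemma 3 and Theorem 2. For bounded iterates they are square summable by Lemma 3 and Theorem 1. □

*Remark* Following [3, Lemma 2], we have let the algorithm remember the model (2) even when $g$ or $H$ is replaced in (3). If it remembers the quadratic actually minimized instead, then $v_{k+1}=g_k^M+H_k^Md_k$. With $v_0=0$, this gives $\|v_{k+1}\|\le b+\overline\mu\|v_k\|+b\Delta_{\min}$. Hence (8) holds with $b(1+\Delta_{\min})/(1-\overline\mu)$ in place of $b$, and the same proofs apply.

## 4 An Example

We show that A1–A3 alone imply neither $g_k^M\to0$ nor $g_k\to0$. Thus Theorems 2 and 3 of [3] do need a further hypothesis such as A4. The construction is of the resisting oracle type [9]: the function is altered in ways that the run has not yet detected.

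Take $n=1$, $x_0=0$, $\Omega=[0,\infty)$ and $H_k=0$ for all $k$. In the modified algorithm use $H=\delta$. Choose $l(k)$ as in [3], with a fixed rule for ties. Let $\mathcal F$ be the class of $C^2$ functions with $f>0$ and $-1\le f'<0$ on $\Omega$.

For $f\in\mathcal F$, induction shows that every memory model is affine with negative slope and that every trial step is positive. Hence A1–A3 hold, the run is infinite, and

$$|g_k^M|\ge(1-\overline\mu)|f'(x_k)|. \tag{15}$$

The iterates increase to $+\infty$, since a finite limit would contradict (15) and Theorem 1.

Start with $f^{(0)}(x)=e^{-x}$ and $z_0=0$. Given $f^{(j-1)}\in\mathcal F$, let $z_j$ be the first iterate of its run that exceeds $z_{j-1}+1$. When $z_j$ is accepted, the run has examined finitely many points, and at $z_j$ it has used only the function value. Choose an interval $I_j$ centered at $z_j$, of length less than $1$, that contains none of the other examined points.

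On $I_j$, replace the derivative by a $C^1$ function with values in $[-1,0)$ that equals $-1$ at $z_j$, is unchanged near the endpoints, and has the same integral as before over each half of $I_j$. This is possible because a sufficiently narrow spike at $z_j$ can be compensated within each half. The resulting $f^{(j)}\in\mathcal F$ agrees with $f^{(j-1)}$ outside $I_j$ and at $z_j$. The run is therefore unchanged up to the acceptance of $z_j$.

The intervals $I_j$ are disjoint and move off to infinity. So the functions $f^{(j)}$ eventually agree on each bounded set and define a function $f\in\mathcal F$. The run on $f$ visits every $z_j$. At these iterates $g_k=-1$, and $|g_k^M|\ge1-\overline\mu$ by (15).

## 5 Conclusion

The convergence of the algorithm of Yu and Wang comes from two facts. The nonmonotone test makes the predicted reductions summable, and restarting the radius makes each of them dominate a multiple of the squared model gradient. Under A1–A4, both the model gradients and the true gradients tend to zero, whether or not the model Hessians are made positive definite. Under A1–A3 with bounded iterates, in particular with $H_0$ nonsingular, both sequences are square summable.
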